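\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\+}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\x}{\+x}
\newcommand{\y}{\+y}
\newcommand{\z}{\+z}
\newcommand{\e}{\+e}
\newcommand{\w}{\+w}
\newcommand{\0}{\+0}
\newcommand{\dx}{\+{\Delta x}}
\newcommand{\dy}{\+{\Delta y}}
\newcommand{\dz}{\+{\Delta z}}
\newcommand{\du}{\+{\Delta u}}
\newcommand{\dv}{\+{\Delta v}}
\newcommand{\xb}{\bar{\x}}
\newcommand{\yb}{\bar{\y}}
\newcommand{\zb}{\bar{\z}}
\newcommand{\err}{\+\zeta}
\newcommand{\wmin}{w_{\min}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\newtheorem{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Sharp Tolerances for Potential Reduction\\ with Inexact Feasibility
Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
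\maketitle

\begin{abstract}
Potential reduction methods for linear programming tolerate a constant relative
error in the Newton direction if the feasibility equations hold exactly. This
paper determines the tolerance when they do not, as happens when the normal
equations are solved iteratively and no correction is applied. For $n$ variables
and potential parameter $\sqrt n\le\nu\le n$ it is of order $\sqrt n/\nu$ from a
centred feasible point, and of order $1/\sqrt n$ from the usual infeasible
point. Below these levels, which depend neither on the data nor on the target
accuracy, $O(\nu L)$ and $O(n^2L/\nu)$ iterations suffice. Above them the method
can converge to a wrong vertex or stall, and no choice of step sizes prevents
the failure. For the infeasible start and $\nu=o(n)$ the threshold is located
within a factor $2+o(1)$.
\end{abstract}

\section{Introduction}

Primal-dual interior point methods (IPMs) spend most of their time on the Newton
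system, and for large problems this system is often solved only approximately.
Schork and Gondzio \cite{SG} showed that potential reduction methods keep their
complexity bounds under a test which allows a constant \emph{relative error} in
the direction. Their directions satisfy both feasibility equations exactly. An
iterative solver for the normal equations does not deliver such a direction
unless its output is corrected, for instance by means of a basis matrix.

This paper asks whether a bound on the relative error is enough by itself. For
short steps from a feasible point a small constant bound is enough. For long
steps, or from an infeasible point, no constant is: the tolerance has to shrink
with the dimension, or convergence is lost. It does not have to shrink with the
duality gap. The exact order of the tolerance is found in all these cases.

Consider the primal-dual pair
\begin{alignat}{2}
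  \label{eq:primal}
  &\text{minimize }\+c^T\x &\quad&\text{subject to }A\x=\+b,\ \x\ge\0,\\
  \label{eq:dual}
  &\text{maximize }\+b^T\y &&\text{subject to }A^T\y+\z=\+c,\ \z\ge\0,
\end{alignat}
where $A$ has $n$ columns and full row rank. Let $\e$ be the vector of ones,
$X:=\diag(\x)$ and $Z:=\diag(\z)$. For a fixed $\nu$ with $\sqrt n\le\nu\le n$,
progress is measured by the Tanabe-Todd-Ye function \cite{Tanabe,ToddYe}
\[
  \phi(\x,\z):=(n+\nu)\ln(\x^T\z)-\sum_{i=1}^n\ln(x_iz_i)-n\ln n .
\]
As in \cite{KMY,MKT}, the target at an iterate with $(\x,\z)>\0$ is
$\mu:=\x^T\z/(n+\nu)$. The directions studied here satisfy
\begin{equation}
  \label{eq:newton}
  \begin{bmatrix}A&0&0\\0&A^T&I\\Z&0&X\end{bmatrix}
  \begin{pmatrix}\dx\\\dy\\\dz\end{pmatrix}=
  \begin{pmatrix}\+b-A\x+\+f_p\\ \+c-A^T\y-\z+\+f_d\\ \mu\e-X\z\end{pmatrix}
\end{equation}
with residuals $\+f_p$ and $\+f_d$. The exact direction, for which both vanish,
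is marked by a star. An approximate solution of the normal equations followed by
back substitution gives \eqref{eq:newton} with $\+f_d=\0$.

\section{The Method and Its Tolerances}
\label{sec:method}

The following constants are used throughout:
\[
  \eta:=\frac{\nu}{n+\nu},\qquad \lambda:=\eta+\eta^2,\qquad R:=n\eta^2 .
\]
The range of $\nu$ implies
\begin{equation}
  \label{eq:const}
  \frac{\nu}{2n}\le\eta\le\frac12,\qquad
  \lambda\le\frac32\eta\le\frac34,\qquad
  \frac14\le R\le\min\Bigl(\frac{\nu^2}{n},\frac n4\Bigr).
\end{equation}
At an iterate put $\tau:=\x^T\z/n$, so that $\mu=(1-\eta)\tau$. Let
$D:=X^{1/2}Z^{-1/2}$, $W:=(XZ)^{1/2}$, $\w:=W\e$ and
$\wmin:=\min_iw_i\le\sqrt\tau$. With $\du:=D^{-1}\dx$ and $\dv:=D\dz$ the last
block of \eqref{eq:newton} reads
\[
  \du+\dv=\+r:=\mu W^{-1}\e-\w .
\]
The error in the direction is therefore described by a single vector
\[
  \err:=\du-\du^*=\dv^*-\dv .
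\]
If $\+f_d=\0$, then $\err=DA^T(\dy-\dy^*)$. In this case the Euclidean norm
$\norm{\err}$ is the error of $\dy$ in the energy norm of the normal equations,
and
\begin{equation}
  \label{eq:leastnorm}
  \norm{\err}=\min\{\norm{\+u}:AD\+u=\+f_p\}.
\end{equation}

Let $N:=\bigl((\norm{\du}^2+\norm{\dv}^2)/2\bigr)^{1/2}$, and let $N^*$ be the
same quantity for the exact direction. Then $\norm{\err}/N$ is the relative
error of the pair $(\du,\dv)$, and $|N-N^*|\le\norm{\err}$. The only accuracy
requirement is
\begin{equation}
  \label{eq:cond}
  \norm{\err}\le\kappa\,\frac{\wmin}{\sqrt\tau}\,N .
\end{equation}
The factor $\wmin/\sqrt\tau$ makes it unnecessary to confine the iterates to a
neighbourhood. From a central starting point it can be kept above $0.9$, see
Remark~\ref{rem:centred}. A superscript $+$ denotes values after a step.

\begin{algorithm}
  \label{alg}
  The input is $(\x^0,\y^0,\z^0)$ with $(\x^0,\z^0)>\0$, an accuracy $\eps>0$
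  and a tolerance $\kappa\in[0,1)$. For $k=0,1,\dots$ do the following at
  $(\x,\y,\z)=(\x^k,\y^k,\z^k)$.
  \begin{enumerate}
  \item Stop if $\x^T\z\le\eps$.
  \item Compute a direction \eqref{eq:newton} that satisfies \eqref{eq:cond}.
  \item Let $\bar\alpha:=\mu/(16N^2)$. Choose any
    $\alpha=\alpha^k\in[\bar\alpha,1]$ for which
    $(\x^+,\y^+,\z^+):=(\x,\y,\z)+\alpha(\dx,\dy,\dz)$ has $(\x^+,\z^+)>\0$ and
    \begin{subequations}
    \label{eq:step}
    \begin{gather}
      \label{eq:armijo}
      \phi^+\le\phi-\alpha\norm{\+r}^2/(2\mu),\\
      \label{eq:guard}
      (1-\lambda\alpha)\tau\le\tau^+\le\tau .
    \end{gather}
    \end{subequations}
  \item Take $(\x^+,\y^+,\z^+)$ as the next iterate.
  \end{enumerate}
\end{algorithm}

Condition \eqref{eq:armijo} is Armijo's rule, and \eqref{eq:guard} is a version
of the safeguard in \cite{MKT}. By Lemma~\ref{lem:step} the step $\bar\alpha$ is
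always admissible.

Since the iterates are infeasible, a small value of $\x^T\z$ does not imply
optimality. For an optimal solution $(\x^*,\y^*,\z^*)$ define instead
\[
  \Gamma(\x,\z):=(\z^*)^T\x+(\x^*)^T\z .
\]
Both terms are nonnegative. The first is the error in the primal objective if
$\x$ is feasible, and the second is the error in the dual objective if $(\y,\z)$
is feasible. Finally let
\[
  \psi:=\phi-\nu\ln(\x^T\z)=\sum_{i=1}^n\ln\frac{\tau}{w_i^2}\ge0,\qquad
  L:=\max\Bigl(1,\ln\frac{(\x^0)^T\z^0}{\eps}\Bigr).
\]

The first theorem treats a feasible starting point. Its proof is given in
Section~\ref{sec:proof1}.

\begin{theorem}
  \label{thm:feasible}
  (a) Let $(\x^0,\y^0,\z^0)$ be strictly feasible with $\psi^0\le24R$, and let
  $\kappa\le\sqrt n/(225\nu)$. Then Algorithm~\ref{alg} stops after $O(\nu L)$
  iterations, and $\Gamma(\x^k,\z^k)\le198n\,(\x^k)^T\z^k$ for all $k$ and all
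  optimal solutions.

  (b) For every $n\ge16$ there is a linear program with $(\e,\0,\e)$ on its
  central path, and a rule for choosing directions with $\+f_d=\0$, such that
  from this point and for all step sizes in $(0,1]$
  \[
    \norm{\err}\le\frac{12\sqrt n}{\nu}\min(\norm{\du},\norm{\dv}),\qquad
    \wmin\ge\frac{\sqrt\tau}{3},\qquad \+b^T\y\le\+b^T\y^*-1
  \]
  in every iteration. If $\sum_k\alpha^k=\infty$, then $(\x^k)^T\z^k\to0$ and
  $\y^k$ converges to a non-optimal vertex. In particular, for
  $\kappa\ge36\sqrt n/\nu$ and every $\eps$, Algorithm~\ref{alg} can stop with
  $\Gamma\ge1$.
\end{theorem}

The second theorem, proved in Section~\ref{sec:proof2}, treats the usual
infeasible starting point. It involves the constant
\[
  C_\eta:=\frac{1-\lambda}{\sqrt{1-\lambda+45\eta^2}}\in\Bigl[\frac1{14},1\Bigr],
\]
which tends to $1$ as $\nu/n\to0$.

\begin{theorem}
  \label{thm:infeasible}
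  Let $(\x^0,\y^0,\z^0)=\rho(\e,\0,\e)$.

  (a) Suppose that there is an optimal solution with
  $\norm{(\x^*,\z^*)}_\infty\le\rho$, and that
  \[
    \frac{\kappa}{1-\kappa}\le\frac{\theta\,C_\eta}{\sqrt n}
  \]
  for a fixed $\theta\in(0,1)$. Then Algorithm~\ref{alg} stops after
  $O(n^2L/\nu)$ iterations, and $\Gamma(\x^k,\z^k)\le92\,(\x^k)^T\z^k$ for all
  $k$ and every such solution.

  (b) For every $n\ge3$ there is a strictly feasible linear program with a
  unique optimal solution, $\norm{(\x^*,\z^*)}_\infty\le n^2$, such that the
  following holds for all $\rho\ge n^2$. If the direction with $\dy=\0$ and
  $\+f_d=\0$ is used throughout, then in every iteration $\wmin=\sqrt\tau$ and
  \[
    \norm{\err}\le\frac{2+2/n}{\sqrt n}\,N,\qquad
    \norm{\err}\le\frac{4}{\sqrt n}\min(\norm{\du},\norm{\dv}),
  \]
  while $\Gamma\ge\rho$ and every row of $A\x=\+b$ and of $A^T\y\le\+c$ is
  violated by at least $1$. This is true for all positive primal and dual step
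  sizes that keep $\z>\0$. Except for the second bound on $\norm{\err}$, it is
  also true for arbitrary targets $\mu\ge0$.
\end{theorem}

The directions in both counterexamples have no complementarity residual, and
they satisfy the separate bounds on the relative errors of $\du$ and $\dv$ that
are derived in \cite[Lemma~1]{SG}. They lack only the primal feasibility
equation.

\begin{remark}
  \label{rem:output}
  A step gives $A\x^+-\+b=(1-\alpha)(A\x-\+b)+\alpha\+f_p$. If the solver also
  achieves $\norm{\+f_p}\le\omega\,\x^T\z$ in every iteration, then by
  \eqref{eq:guard} and induction $\norm{A\x-\+b}/\x^T\z$ never exceeds the larger
  of $4\omega$ and its initial value. The same holds for the dual residual.
  Moreover $\+b^T(\y^*-\y)=(\x^*)^T\z-(\x^*)^T(A^T\y+\z-\+c)$. So for
  $\+f_d=\0$, parts (a) solve \eqref{eq:dual} with infeasibility and objective
  error bounded by a multiple of $\eps$, with no test besides \eqref{eq:cond}.

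  No fixed relative tolerance can force the primal residual to zero as well. For
  $A=I$, $\+b=\+c=\e$ and the starting point $(\e,\0,\e)$, the exact directions
  for the right-hand side $(1+\kappa\eta/2)\e$ satisfy \eqref{eq:cond} and move
  $\x$ away from $\e$.
\end{remark}

Two lemmas underlie the positive results. Both assume $\psi^0\le24R$ and apply
to any steps $0<\alpha\le1$ that keep $(\x,\z)>\0$ and satisfy \eqref{eq:step},
whatever the size of $\err$.

\begin{lemma}
  \label{lem:psi}
  All iterates have $\psi\le24R$ and $\norm{\+r}^2\ge R\tau$, and every step
  satisfies
  \begin{equation}
    \label{eq:psi}
    \psi^+\le\psi+\alpha\Bigl(12R-\frac{\norm{\+r}^2}{2\mu}\Bigr).
  \end{equation}
  If $(\x^k)^T\z^k>\eps$, then $\sum_{j<k}\alpha^j\le28L/\eta$.
\end{lemma}
\begin{proof}
  By \eqref{eq:guard} and \eqref{eq:const},
  $\nu\ln(\tau/\tau^+)\le\nu\lambda\alpha/(1-\lambda)\le12R\alpha$. Together with
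  \eqref{eq:armijo} this is \eqref{eq:psi}. With $t_i:=w_i^2/\mu$,
  \[
    \frac{\norm{\+r}^2}{\mu}=\sum_i\Bigl(t_i-2+\frac1{t_i}\Bigr)
    \ge\sum_i(t_i-1-\ln t_i)
    =\psi+n\Bigl(\frac\tau\mu-1-\ln\frac\tau\mu\Bigr)\ge\psi .
  \]
  Hence $\psi^+\le(1-\alpha/2)\psi+12R\alpha$, which preserves $\psi\le24R$.

  From $\w^T\+r=-n\eta\tau$ and $\norm{\w}^2=n\tau$ it follows that
  $\norm{\+r}^2\ge R\tau$. So each step reduces $\phi$ by at least $\alpha R/2$.
  While $\x^T\z>\eps$, the total reduction is at most $\nu L+24R$. The step sizes
  therefore sum to at most $4L/\eta+48\le28L/\eta$.
\end{proof}

The function $\phi$ depends only on the products $x_iz_i$ and cannot detect a
drift away from feasibility. The next lemma supplies a function that does. A
\emph{reference point of level $s\ge0$} is a feasible point $(\xb,\yb,\zb)$ of
\eqref{eq:primal}--\eqref{eq:dual} with $\bar x_i\bar z_i=s$ for all $i$. It is
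an optimal solution if $s=0$ and lies on the central path otherwise. For such a
point define
\begin{gather*}
  V_s:=\frac{\zb^T\x+\xb^T\z}{\tau}-2n\sqrt{s/\tau}+\psi+2,\\
  Q_s:=n\bigl(\sqrt{s/\tau}-\sqrt{1-\lambda}\bigr)^2,\qquad
  \+h:=D\zb-D^{-1}\xb,
\end{gather*}
and write $\delta:=N/\sqrt\tau$. Reference points occur only in the analysis.

\begin{lemma}
  \label{lem:key}
  If $s\le\tau$, then $V_s\ge2$ and $\wmin\norm{\+h}\le\tau V_s$. If
  $s\le\tau^+$, then
  \begin{equation}
    \label{eq:key}
    (1-\lambda\alpha)V_s^+\le(1-\alpha)V_s
    +\alpha\Bigl(Q_s+45R+\frac{\+h^T\err-(N^*)^2}{\tau}\Bigr).
  \end{equation}
  If in addition \eqref{eq:cond} holds, then
  \begin{equation}
    \label{eq:key2}
    (1-\lambda\alpha)V_s^+\le(1-\alpha)V_s
    +\alpha\bigl(Q_s+45R+\kappa\delta V_s-(1-\kappa)^2\delta^2\bigr).
  \end{equation}
\end{lemma}
\begin{proof}
  Let $G:=\zb^T\x+\xb^T\z$ and $\+g:=D\zb+D^{-1}\xb-2\sqrt s\,\e$. The
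  componentwise products of $D\zb$ and $D^{-1}\xb$ equal $s$, so $\+g\ge\0$ and
  $h_i^2=g_i^2+4\sqrt s\,g_i$. The arithmetic-geometric mean inequality gives
  $\e^T\w\ge n\sqrt\tau\exp(-\psi/(2n))\ge\sqrt\tau(n-\psi/2)$. For $s\le\tau$
  it follows that
  \[
    0\le\w^T\+g=G-2\sqrt s\,\e^T\w\le\tau(V_s-2),
  \]
  and hence
  \[
    \wmin^2\norm{\+h}^2\le(\w^T\+g)^2+4\sqrt s\,\wmin\w^T\+g
    \le\tau^2\bigl((V_s-2)^2+4(V_s-2)\bigr)\le\tau^2V_s^2 .
  \]

  The vector $\x+\dx^*-\xb$ lies in the null space of $A$, and $\z+\dz^*-\zb$
  lies in the range of $A^T$. Their orthogonality means that
  \begin{equation}
    \label{eq:identity}
    \zb^T(\x+\dx^*)+\xb^T(\z+\dz^*)=ns+n\mu+(\du^*)^T\dv^* .
  \end{equation}
  Here $(\du^*)^T\dv^*=\norm{\+r}^2/2-(N^*)^2$. Since $\dx=\dx^*+D\err$ and
  $\dz=\dz^*-D^{-1}\err$,
  \[
    G^+=(1-\alpha)G
    +\alpha\bigl(ns+n\mu+\tfrac12\norm{\+r}^2-(N^*)^2+\+h^T\err\bigr).
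  \]
  By \eqref{eq:guard} and concavity,
  $\sqrt{\tau^+}\ge(1-\alpha)\sqrt\tau+\alpha\sqrt{(1-\lambda)\tau}$. Using
  $n\mu=n(1-\lambda)\tau+R\tau$ one obtains
  \begin{multline}
    \label{eq:G}
    G^+-2n\sqrt{s\tau^+}\le(1-\alpha)\bigl(G-2n\sqrt{s\tau}\bigr)\\
    +\alpha\bigl((Q_s+R)\tau+\tfrac12\norm{\+r}^2-(N^*)^2+\+h^T\err\bigr).
  \end{multline}
  From \eqref{eq:psi}, $\mu\le\tau$ and $\psi+2\le32R$,
  \begin{equation}
    \label{eq:psi2}
    \psi^++2\le(1-\alpha)(\psi+2)
    +\alpha\Bigl(44R-\frac{\norm{\+r}^2}{2\tau}\Bigr).
  \end{equation}
  For $s\le\tau^+$ the first part gives $V_s^+\ge0$, so by \eqref{eq:guard}
  \[
    (1-\lambda\alpha)V_s^+\le\frac{\tau^+}{\tau}V_s^+
    \le\frac{G^+-2n\sqrt{s\tau^+}}{\tau}+\psi^++2 .
  \]
  Substituting \eqref{eq:G} and \eqref{eq:psi2} proves \eqref{eq:key}. Under
  \eqref{eq:cond}, $\+h^T\err\le\kappa\delta\wmin\norm{\+h}\le\tau\kappa\delta
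  V_s$ and $N^*\ge(1-\kappa)N$, which proves \eqref{eq:key2}.
\end{proof}

\section{Proof of Theorem~\ref{thm:feasible}}
\label{sec:proof1}

The step size analysis needs two estimates due to Mizuno, Kojima and Todd
\cite{MKT}. They are Lemmas~2 and~3 of \cite{SG}, written here for directions
with $\du+\dv=\+r$. Neither requires feasibility.

\begin{lemma}
  \label{lem:mkt}
  It holds that $\norm{\+r}\ge\sqrt3\,\mu/(2\wmin)$. If $\alpha>0$ and all
  entries of $\alpha W^{-1}\du$ and $\alpha W^{-1}\dv$ are at most $1/2$ in
  absolute value, then
  \[
    \phi^+\le\phi-\alpha\frac{\norm{\+r}^2}{\mu}
    +\alpha^2\Bigl(\frac{\du^T\dv}{\mu}
    +\norm{W^{-1}\du}^2+\norm{W^{-1}\dv}^2\Bigr).
  \]
\end{lemma}

\begin{lemma}
  \label{lem:step}
  For every direction \eqref{eq:newton} one has $\bar\alpha\le1$, and every
  $\alpha\in(0,\bar\alpha]$ keeps $(\x,\z)$ positive and satisfies
  \eqref{eq:step}.
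\end{lemma}
\begin{proof}
  From $4N^2\ge\norm{\+r}^2\ge R\tau\ge\mu/4$ it follows that $\bar\alpha\le1$.
  By Lemma~\ref{lem:mkt},
  \[
    S:=\norm{W^{-1}\du}^2+\norm{W^{-1}\dv}^2\le\frac{2N^2}{\wmin^2}
    \le\frac{8N^2\norm{\+r}^2}{3\mu^2}.
  \]
  Thus $\alpha S\le\norm{\+r}^2/(6\mu)$ and $\alpha^2S\le1/24$. Because
  $W^{-1}\du=X^{-1}\dx$ and $W^{-1}\dv=Z^{-1}\dz$, the new point is positive and
  the bound on $\phi^+$ applies. With $\du^T\dv\le\norm{\+r}^2/4$ it gives
  $\phi^+-\phi\le(-1+\frac14+\frac16)\alpha\norm{\+r}^2/\mu$, which implies
  \eqref{eq:armijo}. Finally
  $\tau^+=(1-\alpha\eta)\tau+\alpha^2\du^T\dv/n$ and
  $\alpha|\du^T\dv|\le\alpha N^2\le\tau/16\le n\eta^2\tau$, which gives
  \eqref{eq:guard}.
\end{proof}

\begin{remark}
  \label{rem:centred}
  For $\alpha=\bar\alpha$ each product $x_i^+z_i^+$ differs from
  $(1-\alpha)x_iz_i+\alpha\mu$ by at most $\alpha\mu/16$. These steps therefore
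  preserve $\wmin^2\ge\frac{15}{17}\tau$. If the starting point has this
  property, the fixed tolerance $\norm{\err}\le0.9\kappa N$ implies
  \eqref{eq:cond} throughout.
\end{remark}

The next lemma turns a recurrence like \eqref{eq:key2} into an iteration bound.
It is also used in Section~\ref{sec:proof2}.

\begin{lemma}
  \label{lem:count}
  Let $a,B>0$, $\gamma\in(0,1]$ and $\theta\in(0,1)$ satisfy
  $\kappa^2B\le\theta^2a\gamma^2$. Consider a run of Algorithm~\ref{alg} with
  $\psi^0\le24R$, and numbers $U\ge0$ attached to its iterates with
  $U^0\le2B/\gamma$. Suppose that in every step
  \[
    U^+\le(1-\gamma\beta)U+\beta(B+\kappa\delta U-a\delta^2)
  \]
  for some $\beta\in[\alpha,\alpha/\gamma]$. Then $U\le2B/\gamma$ throughout, and
  the number of iterations is
  $O\bigl(1+BL/(\eta a\gamma(1-\theta^2))\bigr)$.
\end{lemma}
\begin{proof}
  If $U\le2B/\gamma$, then
  $\kappa\delta U\le2\theta\delta\sqrt{aB}\le B+\theta^2a\delta^2$, so
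  \begin{equation}
    \label{eq:rec}
    U^+\le(1-\gamma\beta)U+2\beta B-(1-\theta^2)a\beta\delta^2 .
  \end{equation}
  As $\gamma\beta\le1$, induction gives the bound on $U$. In every step
  $\beta\delta^2\ge\bar\alpha\delta^2=\mu/(16\tau)\ge1/32$. If
  $(\x^k)^T\z^k>\eps$, summing \eqref{eq:rec} over the first $k$ steps and using
  Lemma~\ref{lem:psi} yields
  \[
    \frac{(1-\theta^2)a}{32}\,k\le\frac{2B}{\gamma}
    \Bigl(1+\frac{28L}{\eta}\Bigr). \qedhere
  \]
\end{proof}

\begin{proof}[Proof of part (a)]
  An optimal reference point would give $Q_0$ of order $n$. To replace $n$ by $R$
  the reference point must stay near level $\tau$. This is arranged by averaging
  over the central path, which exists because the starting point is strictly
  feasible. Define $p>0$ by $(p+1)\lambda=7/8$. Let $\pi_\tau$ be the probability
  measure with density $ps^{p-1}/\tau^p$ on $(0,\tau]$, and put
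  \[
    U:=\int V_s\,d\pi_\tau(s).
  \]
  The integral is finite because the central path is continuous and bounded on
  $(0,\tau^0]$. By direct integration and \eqref{eq:const},
  \begin{equation}
    \label{eq:moment}
    \int n\bigl(1-\sqrt{s/\tau}\bigr)^2d\pi_\tau=\frac{n}{(2p+1)(p+1)}
    \le n\Bigl(\frac{8\lambda}{7}\Bigr)^2\le3R .
  \end{equation}
  Since $0\le1-\sqrt{1-\lambda}\le2\lambda/3\le\eta$, one has
  $Q_s\le n(1-\sqrt{s/\tau})^2+R$ for $s\le\tau$, and so
  $\int Q_s\,d\pi_\tau\le4R$. At the feasible starting point
  $\zb^T\x+\xb^T\z=n(\tau+s)$, so $V_s=n(1-\sqrt{s/\tau})^2+\psi+2$ there. Thus
  $U^0\le35R$ by \eqref{eq:moment}.

  Now integrate \eqref{eq:key2} with respect to $\pi_{\tau^+}$. By
  \eqref{eq:guard}, $\pi_{\tau^+}\le(1-\lambda\alpha)^{-p}\pi_\tau$. All terms on
  the right of \eqref{eq:key2} are nonnegative on $(0,\tau]$ except the last,
  which does not depend on $s$. Hence
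  \[
    U^+\le\frac{(1-\alpha)U+\alpha(49R+\kappa\delta U)}{(1-\lambda\alpha)^{p+1}}
    -\alpha(1-\kappa)^2\delta^2 .
  \]
  By Bernoulli's inequality the denominator is at least $1-7\alpha/8$. With
  $\beta:=\alpha/(1-7\alpha/8)\in[\alpha,8\alpha]$ this gives
  \[
    U^+\le\Bigl(1-\frac\beta8\Bigr)U
    +\beta\Bigl(49R+\kappa\delta U-\frac{(1-\kappa)^2}{8}\delta^2\Bigr).
  \]
  Apply Lemma~\ref{lem:count} with $B=49R$, $\gamma=1/8$, $a=(1-\kappa)^2/8$ and
  $\theta^2=1/2$. Its hypothesis on $\kappa$ becomes
  $224\kappa\sqrt R\le1-\kappa$, which holds because $\kappa$ and $\kappa\sqrt R$
  are at most $1/225$. So the number of iterations is $O(RL/\eta)=O(\nu L)$, and
  $U\le784R\le196n$.

  At each iterate there is thus an $s\in(0,\tau]$ with $V_s\le196n$, and its
  central point satisfies $\zb^T\x+\xb^T\z\le198\,\x^T\z$. For any optimal
  solution, $(\z^*)^T\xb+(\x^*)^T\zb=ns=n\bar x_i\bar z_i$ for all $i$. Therefore
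  $\x^*\le n\xb$ and $\z^*\le n\zb$, and the bound on $\Gamma$ follows.
\end{proof}

\begin{proof}[Proof of part (b)]
  Split $\{5,\dots,n\}$ into sets $\mathcal B$ and $\mathcal N$ with at least
  $n/4$ elements each, and consider
  \[
    \text{minimize }\e^T\x\quad\text{subject to }
    2x_1-x_2-x_3-x_4=-1,\quad x_i=1\ (i\in\mathcal B),\quad\x\ge\0 .
  \]
  The dual maximizes $-y_1+\sum_{i\in\mathcal B}y_i$ subject to
  $-1\le y_1\le1/2$ and $y_i\le1$. Its optimal value is $|\mathcal B|+1$. It
  will be shown that every iterate has, for some $t\in(0,1]$ and
  $\xi\in[t/6,t]$, the form $\y=(1-t)(\frac12,\e)$ and
  \[
    (x_i,z_i)=
    \begin{cases}
      (1,t), & i\in\{1\}\cup\mathcal B,\\
      (\xi,(3-t)/2), & i\in\{2,3,4\},\\
      (t,1), & i\in\mathcal N .
    \end{cases}
  \]
  The starting point is the case $t=\xi=1$. Any such point is dual feasible with
  $\+b^T\y\le|\mathcal B|$. It has $(n-3)t\le\x^T\z\le(n+\frac32)t$ and
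  $\wmin^2\ge t/6\ge\tau/9$. Since $n\ge16$ and $4\le\nu\le n$, it follows that
  $\mu\ge2t/5$ and that $d:=t-\mu$ satisfies
  \[
    \eta t/2\le d\le3\mu/2 .
  \]

  Choose $\dy:=d(\frac12,\e)$ and $\dz:=-A^T\dy$, and obtain $\dx$ from the
  complementarity equations. Then $(\Delta x_i,\Delta z_i)$ is $(0,-d)$ on
  $\{1\}\cup\mathcal B$ and $(-d,0)$ on $\mathcal N$. For $i=2,3,4$,
  \[
    x_i+\Delta x_i=\hat\xi:=\frac{\mu-\xi d/2}{(3-t)/2}
    \in\Bigl[\frac\mu6,\mu\Bigr].
  \]
  A step $\alpha\in(0,1]$ leads to $t^+=(1-\alpha)t+\alpha\mu$ and
  $\xi^+=(1-\alpha)\xi+\alpha\hat\xi$, so the form is preserved.

  The residual $\+f_p$ is zero except for its first entry $3-3\hat\xi\in[0,3]$.
  The first column of $AD$ is $2/\sqrt t$ times the first unit vector, so
  \eqref{eq:leastnorm} gives $\norm{\err}\le\frac32\sqrt t$. The entries of $\du$
  on $\mathcal N$ and of $\dv$ on $\mathcal B$ equal $-d/\sqrt t$. Hence
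  \[
    \min(\norm{\du},\norm{\dv})\ge\frac{\sqrt n}{2}\cdot\frac{\eta\sqrt t}{2}
    \ge\frac{\nu\sqrt t}{8\sqrt n},
  \]
  which proves the error bound.

  As $t^+\le(1-\alpha\eta/2)t$, divergence of $\sum_k\alpha^k$ gives $t\to0$ and
  $\y\to(\frac12,\e)$, a non-optimal vertex. All entries of $\du$ and $\dv$ are
  $O(\sqrt t)$, so $\bar\alpha$ is bounded away from zero. Algorithm~\ref{alg}
  therefore stops, and it does so with $\Gamma\ge\+b^T(\y^*-\y)\ge1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:infeasible}}
\label{sec:proof2}

\begin{proof}[Proof of part (a)]
  Take the optimal solution as reference point and put
  $U:=V_0=\Gamma/\tau+\psi+2$. Initially $\psi=0$, and complementarity gives
  $x_i^*+z_i^*\le\rho$, so $U^0\le n+2$. Let
  \begin{equation}
    \label{eq:par}
    \gamma:=1-\lambda,\qquad B:=\gamma n+45R,\qquad
    \beta:=\frac{\alpha}{1-\lambda\alpha}\in[\alpha,\alpha/\gamma].
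  \end{equation}
  Dividing \eqref{eq:key2} by $1-\lambda\alpha$ gives the recurrence of
  Lemma~\ref{lem:count} with $a=(1-\kappa)^2$. The assumption on $\kappa$ is
  precisely $\kappa^2B\le\theta^2a\gamma^2$, and it implies $a\ge1/4$. By
  \eqref{eq:const}, $n+2\le2B/\gamma\le92n$. The lemma shows that the number of
  iterations is $O(nL/\eta)=O(n^2L/\nu)$ and that
  $\Gamma\le\tau U\le92\,\x^T\z$.
\end{proof}

\begin{proof}[Proof of part (b)]
  Consider
  \[
    \text{minimize }-\e^T\x\quad\text{subject to }
    x_i+nx_n=1\ (i=1,\dots,n-1),\quad\x\ge\0 .
  \]
  Strictly feasible points are given by $x_n=1/(2n)$ and $\y=-2\e$. The unique
  optimal solution is $\x^*=\e-\e_n$, $\y^*=-\e$, $\z^*=(n^2-n-1)\e_n$, where
  $\e_n$ is the last unit vector.

  Suppose that $(\x,\y,\z)=(\xi\e,\0,t\e)$ with $\xi\ge\rho$ and $t>0$, as is the
  case initially. Such a point has $\wmin=\sqrt\tau$ and $\Gamma\ge\rho$, and it
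  violates the constraints as claimed. Write $\mu=\sigma\tau$ with $\sigma\ge0$
  and let $q:=\sigma+1/t$. The direction with $\dy=\0$ and $\+f_d=\0$ is
  $\dz=-(1+t)\e$, $\dx=q\xi\e$. All admissible step sizes therefore preserve the
  form of the iterate. The scaled direction is
  \[
    \du=\sqrt\tau\,q\,\e,\qquad\dv=-\sqrt\tau\,(1+1/t)\,\e,
  \]
  so $N\ge(\norm{\du}+\norm{\dv})/2\ge\sqrt{n\tau}\,(1+q)/2$.

  The residual is $\+f_p=\bigl((n+1)(1+q)\xi-1\bigr)\e$, and the last column of
  $AD$ is $(n\xi/\sqrt\tau)\e$. By \eqref{eq:leastnorm},
  \[
    \norm{\err}\le\Bigl(1+\frac1n\Bigr)(1+q)\sqrt\tau
    \le\frac{2+2/n}{\sqrt n}\,N .
  \]
  For $\sigma=1-\eta\in[\frac12,1]$ one has
  $\min(\norm{\du},\norm{\dv})=q\sqrt{n\tau}$ and $(1+1/n)(1+q)\le4q$, which
  gives the second bound.
\end{proof}

In both counterexamples the residual can be attributed to one variable, and it
has the same sign in every iteration. For the infeasible start, excluding either
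concentration or bias restores a constant tolerance.

\begin{proposition}
  \label{prop}
  Let the starting point and the optimal solution be as in
  Theorem~\ref{thm:infeasible}(a).

  (a) The conclusions of Theorem~\ref{thm:infeasible}(a) hold if \eqref{eq:cond}
  is replaced by $\norm{W^{-1}\err}_\infty\le N/(16\norm{\w})$. This test admits
  evenly spread errors with $\norm{\err}=N/16$.

  (b) Suppose that each call of the solver returns a random direction with
  $\norm{\err}\le N^*/2$, and that $\err$ has mean zero given all earlier calls.
  Replace steps 2 and 3 as follows: obtain a value $N'$ of $N$ from a first
  call, and take the step $\alpha=\mu/(12N')^2$ along the direction from a second
  call. Then the expected number of iterations is $O(n^2L/\nu)$, and the expected
  final value of $\Gamma$ is $O(\eps nL/\nu)$.
\end{proposition}
\begin{proof}
  Let $U=V_0$ and use the parameters \eqref{eq:par}.

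  (a) Put $\kappa:=1/(16\sqrt n)$. Then
  $\+h^T\err\le\norm{W\+h}_1\norm{W^{-1}\err}_\infty\le\Gamma\kappa\delta
  \le\tau\kappa\delta U$. Also $\norm{\err}\le N/16$, so $N^*\ge15N/16$. By
  \eqref{eq:key} and $C_\eta\ge1/14$, Lemma~\ref{lem:count} applies with
  $a=(15/16)^2$ and $\theta=14/15$.

  (b) Both $N$ and $N'$ lie in $[N^*/2,3N^*/2]$. Hence $\alpha\le\bar\alpha$ and
  $\alpha(N^*)^2/\tau\ge1/648$. By Lemma~\ref{lem:step} and \eqref{eq:key},
  \[
    U^+\le U+4\alpha B-\frac1{648}+\frac{\beta}{\tau}\+h^T\err .
  \]
  The last term has conditional mean zero, since $\beta\+h/\tau$ is fixed before
  the second call. It is bounded over any fixed number of steps, because a step
  changes each entry of $(\x,\z)$ by at most half its value. Let $K$ be the
  number of iterations and $K_j:=\min(K,j)$. Summation and Lemma~\ref{lem:psi}
  give
  \[
    \mathbb E\,U^{K_j}+\frac{\mathbb E\,K_j}{648}
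    \le U^0+4B\Bigl(1+\frac{28L}{\eta}\Bigr)=O(n^2L/\nu).
  \]
  Let $j\to\infty$, and use Fatou's lemma and $\Gamma\le\eps U/n$ at termination.
\end{proof}

\section{Discussion}

Inequality \eqref{eq:key2} explains the thresholds. A long direction forces a
short step, but it also reduces $V_s$ at the rate $\delta^2$, while the error
raises $V_s$ at a rate of at most $\kappa\delta V_s$. The worst net effect is
about $\kappa^2V_s^2/4$, and the contraction in \eqref{eq:key2} absorbs it as
long as $\kappa^2V_s$ is small. The relevant size of $V_s$ is $\nu^2/n$ after a
feasible start and $n$ after an infeasible one. The constants in
Theorem~\ref{thm:feasible} have not been optimized, and the factor $2$ in
Theorem~\ref{thm:infeasible} remains open. Unlike the feasible method of
\cite{SG}, Theorem~\ref{thm:feasible} assumes $\alpha\le1$ and a bound on
$\psi^0$.

The question, the scaled system and the comparison of the error with the
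computed direction come from \cite{SG}. Orthogonality to a reference solution is
a standard tool for infeasible IPMs \cite{MKT}. The closest precedent for
Lemma~\ref{lem:key} is due to Permenter \cite[Section~3.2]{Permenter}. He showed
that, for fixed $\mu$, a divergence from the central point decreases along an
exact geodesic Newton step at a rate equal to its value plus the squared length
of the direction. This is \eqref{eq:identity} in the case $X\z=\mu\e$, $s=\mu$.
The additions made here are the error term, the coupling with $\phi$ and the
moving average over the central path. Unbiased solvers were used to control
infeasibility in a short-step method by van den Brand, Lee, Sidford and Song
\cite{BLSS}.

Residuals in the feasibility equations were analysed by Mizuno and Jarre
\cite{MJ} and Korzak \cite{Korzak}, who obtain $O(n^2L)$ iterations under
absolute tolerances that decrease during the run. A test like the one in
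Remark~\ref{rem:output} is used by Bellavia \cite{Bellavia}. Dexter, Chowdhury,
Avron and Drineas \cite{DCAD} treat uncorrected directions in a
predictor-corrector method with a feasible start. They obtain $O(\sqrt nL)$
iterations and approximate primal feasibility from an absolute tolerance of order
$\eps/(\sqrt nL)$, and they ask whether the factor $1/\sqrt n$ is needed.
Theorems~\ref{thm:feasible} and~\ref{thm:infeasible} do not address their method,
but answer the corresponding question for relative errors in potential reduction.
Zanetti and Gondzio \cite{ZG} give stopping tests for uncorrected directions with
a partial complexity analysis. Matching necessary and sufficient tolerances
appear to be new.

For $\nu=n$, Theorem~\ref{thm:infeasible} gives $O(nL)$ iterations. This improves
on \cite{MJ,Korzak}, and also on the bounds for inexact infeasible methods that
solve the feasibility equations exactly: $O(\nu(n+\nu)^2L)$ in \cite{SG},
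$O(n^2L)$ in \cite{MO,AG} and $O(n^{3/2}L)$ in \cite{IY}. The smaller bound
$O(\sqrt nL)$ is known for inexact methods on a self-dual embedding \cite{MFWT},
but these keep the iterates exactly feasible for the embedded problem.

It was objected in \cite{SG} that a feasibility residual has to be measured in a
norm that involves $A$. This is also true of \eqref{eq:cond}. For the normal
equations, however, it is the norm which the conjugate gradient method minimizes,
and $\norm{\err}^2\le\+f_p^TP^{-1}\+f_p$ for every preconditioner with
$0\prec P\preceq AD^2A^T$. Any preconditioner with a known lower spectral bound
thus gives a computable test that implies \eqref{eq:cond}, and no correction of
the direction is needed.

\end{document}
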